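\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathds{1}}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How Small Can Robust Standard Errors Be\\ in Rank-Rank Regressions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a rank-rank regression with continuous marginals and no covariates. Chetverikov and Wilhelm proved that the limit of the homoskedastic variance estimator is at least a fixed fraction of the correct asymptotic variance, and they expected the same of the Eicker-White estimator. We give a counterexample: the limiting coverage of the robust confidence interval can be arbitrarily close to zero. Among distributions with slope $\rho\in(-1,1)$, the worst limiting ratio of the correct to the robust standard error is $\sqrt{45/(2(1-\rho^2))}$, up to a bounded additive term. We also show that the Eicker-White limit is at least $(1-\rho^2)^2/30$ and that this constant is optimal. The ratio is bounded if the ranks are exchangeable, have a linear regression function, or are stochastically monotone.
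\end{abstract}

\section{Introduction}

Intergenerational mobility is often measured by the slope $\rho$ in a regression of a child's income rank on the parent's income rank \citep{CHKS}. Because the ranks are computed from the sample, the usual OLS standard errors for this slope are in general inconsistent. \citet{CW} establish this fact and supply valid replacements. For a reader of studies that report the usual standard errors, it remains important to know how wrong they can be.

Suppose that the marginals are continuous and that there are no covariates. Write $\sigma^2$ for the correct asymptotic variance, and $\sigma^2_{hom}$ and $\sigma^2_{EW}$ for the limits of the homoskedastic and Eicker-White (EW) variance estimators. Lemma 2 of \citet{CW} shows that both limits can exceed $\sigma^2$ by an arbitrarily large factor. In the direction that threatens coverage, their Lemma 3 gives a universal $c>0$ such that $\sigma^2_{hom}\geq c\,\sigma^2$. The accompanying footnote leaves the corresponding bound for $\sigma^2_{EW}$ open and says that the authors would be surprised if it failed.

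In this paper, we show that it fails. In our example, the children of a few parents near the median move to the top or the bottom of the distribution, and all other children move slightly toward the middle. The EW formula gives the first group almost no weight, although this group accounts for almost all of the sampling variance. At $\rho\approx0.70$, the nominal 95\% robust interval has limiting coverage 42\%, and the coverage tends to zero as $\rho\to1$.

We then prove that the example is asymptotically the worst one. Uniformly over $r\in(-1,1)$,
$$
\sup_{\rho=r}\frac{\sigma}{\sigma_{EW}}=\sqrt{\frac{45}{2(1-r^2)}}+O(1).
$$
The upper bound follows from two inequalities that hold for every copula. The first is $\sigma^2_{EW}\geq(1-\rho^2)^2/30$, in which the constant cannot be improved. The second is $|\sigma-\sigma_{rev}/2|\leq19\sigma_{EW}$, where $\sigma_{rev}^2$ is the EW limit in the reverse regression of the parent's rank on the child's rank. Thus, the expected bound holds on a class of distributions exactly when $\sigma_{rev}/\sigma_{EW}$ is bounded on that class.

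Finally, we prove the expected bound under each of three restrictions: exchangeability, a linear regression function, and stochastic monotonicity. Under the first two together, the EW limit is never too small. With covariates, subpopulations, ties, or only one ranked variable, on the other hand, it can be zero while the correct variance is positive.

Our work belongs to the literature on the variance of Spearman's rank correlation under dependence. The formula for $\sigma^2$ is due to \citet{H48}, whose theory of U-statistics also yields the classical bound $\sigma^2\leq3(1-\rho^2)$. \citet{B99} approximates $\sigma^2$ numerically, and \citet{P07} gives conditions for it to be positive. For a different problem, sample-size planning for rank tests with ordinal outcomes, \citet{Ph26} finds the worst-case error from substituting a null variance for the correct one. The comparison of $\sigma^2$ with $\sigma^2_{EW}$ that we take up is that of \citet{CW}.

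The lower bound on $\sigma^2_{EW}$ is also related to work on the values that Spearman's correlation can take jointly with another functional of the copula. \citet{AR26} and \citet{AD26} solve problems of this kind by optimal transport, and we too use a dual potential. The latter paper involves $E[U^2V^2]$, where $U$ and $V$ are the centered ranks. The EW limit depends on $E[U^3V]$ as well, and our bound measures how nearly these terms can cancel.

\section{A Counterexample}\label{sec:example}

\subsection{The Three Variances}\label{sec:setup}

Let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d.\ copies of $(X,Y)\sim F$. Until Section~\ref{sec:other}, the marginals $F_X$ and $F_Y$ are continuous and $\hat\rho$ is the OLS slope from regressing the rank of $Y_i$ on a constant and the rank of $X_i$. The centered population ranks
$$
U:=2F_X(X)-1,\qquad V:=2F_Y(Y)-1
$$
are uniform on $[-1,1]$, and the population slope is $\rho=3E[UV]$. By \citet{H48}, $\sqrt n(\hat\rho-\rho)\to_D N(0,\sigma^2)$, where
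\begin{equation}\label{eq:sigma}
\sigma^2=9\,Var(g(U,V)),\qquad g(u,v):=uv+2E[V\ind\{U>u\}]+2E[U\ind\{V>v\}].
\end{equation}
Let $e:=V-\rho U$. In this notation, Lemma 1 of \citet{CW} states that the homoskedastic and EW estimators of $\sigma^2$ converge in probability to
\begin{equation}\label{eq:plims}
\sigma^2_{hom}=1-\rho^2\qquad\text{and}\qquad\sigma^2_{EW}=9E[U^2e^2].
\end{equation}
If $\sigma>0$, the EW interval with critical value $z$ therefore has limiting coverage $2\Phi(z\sigma_{EW}/\sigma)-1$, where $\Phi$ is the standard normal cdf.

\subsection{Mobility at the Median}

Fix $\eta\in(0,1]$. Let $U$ be uniform on $[-1,1]$, let $\xi$ be an independent fair random sign, and set
\begin{equation}\label{eq:example}
V:=\begin{cases}\xi(1-|U|)&\text{if }|U|\leq\eta,\\ U-\eta\sgn(U)&\text{if }|U|>\eta.\end{cases}
\end{equation}
Then $V$ is symmetric and $|V|$ is uniform on $[0,1]$, so $V$ is uniform on $[-1,1]$. Denote the distribution of $(U,V)$ by $F_\eta$.

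\begin{theorem}\label{thm:example}
Under $F_\eta$, we have $\rho=1-3\eta/2+\eta^3/2$ and
\begin{align*}
\sigma^2&=\frac94\eta(1-\eta)^3(1+\eta)^2+9\int_0^\eta t^2(1-t)^2dt,\\
\sigma^2_{EW}&=9\int_\eta^1t^2\big((1-\rho)t-\eta\big)^2dt+9\int_0^\eta t^2\big((1-t)^2+\rho^2t^2\big)dt.
\end{align*}
As $\eta\to0$,
\begin{equation}\label{eq:expansions}
1-\rho^2=3\eta+O(\eta^2),\qquad\sigma^2=\frac94\eta+O(\eta^2),\qquad\sigma^2_{EW}=\frac3{10}\eta^2+O(\eta^3).
\end{equation}
In particular, $\sigma^2_{EW}/\sigma^2\to0$.
\end{theorem}

It follows that no fixed multiple of the EW standard error gives a positive lower bound on limiting coverage over all distributions with continuous marginals. Table~\ref{tab} shows that the distortion is large well before $\rho$ is close to one.

\begin{table}[ht]\centering
\begin{tabular}{lrrrrr}
\toprule
$\eta$&0.5&0.3&0.2&0.1&0.01\\
\midrule
$\rho$&0.3125&0.5635&0.7040&0.8505&0.9850\\
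$\sigma^2/\sigma^2_{EW}$&2.51&6.23&12.3&36.5&676\\
limiting coverage&0.78&0.57&0.42&0.25&0.06\\
\bottomrule
\end{tabular}
\caption{The nominal 95\% EW interval under $F_\eta$, computed from Theorem~\ref{thm:example}.}\label{tab}
\end{table}

The intuition is as follows. In an ordinary regression, an observation whose regressor equals the mean has no effect on the slope, which is why \eqref{eq:plims} carries the weight $U^2$. In a rank-rank regression, a child who moves from the median to the top lowers the rank of every child passed on the way. Those children have parents above the median, so the slope falls. The number of such movers in the sample is random, and the EW formula misses this source of variation.

\begin{remark}[regularity of the example]
The regression function $E[V|U=u]=\sgn(u)(|u|-\eta)_+$ is continuous, nondecreasing, and within $\eta$ of the line $\rho u$. The singularity of $F_\eta$ is inessential. The two expectations in \eqref{eq:sigma} are $1$-Lipschitz functions of $u$ and $v$, so weak convergence of copulas implies uniform convergence of $g$. Hence $\rho$, $\sigma^2$, and $\sigma^2_{EW}$ are continuous in the copula. Bernstein approximations, mixed with a small amount of the independence copula, then give counterexamples with strictly positive polynomial densities.\QEDA
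\end{remark}

\section{Sharp Bounds}\label{sec:bounds}

\subsection{The Worst Case at a Given Slope}

For $r\in(-1,1)$, define
$$
\Lambda(r):=\sup\left\{\frac{\sigma(F)}{\sigma_{EW}(F)}\colon F\text{ has continuous marginals and }\rho(F)=r\right\}.
$$
The denominator is positive by Theorem~\ref{thm:lower} below. Our main result determines $\Lambda$ up to a bounded term.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $r\in(-1,1)$,
$$
\sqrt{\frac{45}{2(1-r^2)}}-C\;\leq\;\Lambda(r)\;\leq\;\sqrt{\frac{45}{2(1-r^2)}}+19.
$$
In addition, $\Lambda(r)\leq\sqrt{90/(1-r^2)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By this theorem, the worst limiting coverage of the EW interval at slope $r$ is asymptotic to $2z\sqrt{(1-r^2)/(45\pi)}$ as $|r|\to1$. The theorem also shows that $\sigma/\sigma_{EW}$ can diverge only if $|\rho|\to1$. It does not give the exact value of $\Lambda(r)$ at a fixed $r$. The next two subsections present the inequalities behind the upper bound.

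\subsection{The Smallest Eicker-White Variance}

The homoskedastic limit is $3E[e^2]$, while the EW limit ignores residuals at the median. However, the residuals cannot all be placed there. Since $V$ must be uniform, moving some children forces others to move. The following theorem quantifies this constraint.

\begin{theorem}\label{thm:lower}
For every distribution with continuous marginals,
$$
\sigma^2_{EW}\geq\frac{(1-\rho^2)^2}{30}=\frac{\sigma^4_{hom}}{30}.
$$
The constant $1/30$ cannot be increased.
\end{theorem}

\begin{remark}[an EW version of Lemma 3 in \citealp{CW}]
Combining Theorem~\ref{thm:lower} with $\sigma^2\leq3\sigma^2_{hom}$ gives $\sigma^2_{EW}\geq(\sigma^2)^2/270$. By \eqref{eq:expansions}, no inequality $\sigma^2_{EW}\geq c\,(\sigma^2)^\gamma$ with $c>0$ and $\gamma<2$ holds for all copulas. The correct universal bound is thus quadratic in $\sigma^2$.\QEDA
\end{remark}

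\subsection{The Reverse Regression}

Regressing the rank of $X_i$ on a constant and the rank of $Y_i$ produces the same slope $\hat\rho$ but a different EW variance. Its limit is
$$
\sigma^2_{rev}:=9E[V^2\tilde e^2],\qquad\tilde e:=U-\rho V.
$$

\begin{theorem}\label{thm:reverse}
For every distribution with continuous marginals,
$$
\left|\sigma-\frac{\sigma_{rev}}2\right|\leq19\,\sigma_{EW}\qquad\text{and}\qquad\sigma\leq\frac52(\sigma_{EW}+\sigma_{rev}).
$$
\end{theorem}

Along any sequence of distributions with $|\rho|<1$, we therefore have $\sigma/\sigma_{EW}\to\infty$ if and only if $\sigma_{rev}/\sigma_{EW}\to\infty$, and in that case $\sigma/\sigma_{rev}\to1/2$. Every sufficiently severe failure of the EW formula can thus be detected, in large samples, by exchanging the two variables.

\section{Restrictions on the Copula}\label{sec:shape}

In this section, we give conditions under which the bound expected by \citet{CW} does hold. Call the ranks \emph{exchangeable} if $(U,V)$ and $(V,U)$ have the same distribution. Say that the regression is \emph{linear} if $E[V|U]=\rho U$ almost surely. This is approximately the pattern that \citet{CHKS} report for U.S.\ incomes. Call $V$ \emph{stochastically increasing} in $U$ if, for some version of the conditional distribution, $P(V>v|U=u)$ is nondecreasing in $u$ for every $v$. The ranks are \emph{stochastically monotone} if $V$ or $-V$ is stochastically increasing in $U$.

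\begin{theorem}\label{thm:shape}
Suppose that the marginals are continuous.
\begin{enumerate}
\item[(i)] If the ranks are exchangeable, then $\sigma\leq5\,\sigma_{EW}$.
\item[(ii)] If the regression is linear, then $\sigma\leq24\,\sigma_{EW}$.
\item[(iii)] If the ranks are stochastically monotone, then $\sigma\leq39\,\sigma_{EW}$.
\item[(iv)] If the ranks are exchangeable and the regression is linear, then $\sigma\leq\sigma_{EW}$.
\end{enumerate}
\end{theorem}

Part (iv) is an equality under independence. We have not optimized the constants in parts (i)--(iii) or the constant $19$ above. The next lemma shows that the constant in (iii) cannot be lowered below two. It also shows that stochastic monotonicity cannot be weakened to positive quadrant dependence, i.e., to $P(U\leq u,V\leq v)\geq P(U\leq u)P(V\leq v)$ for all $u,v$.

\begin{lemma}\label{lem:limits}
(i) The supremum of $\sigma/\sigma_{EW}$ over stochastically increasing copulas with $\rho<1$ is at least $2$. (ii) The ratio $\sigma/\sigma_{EW}$ is unbounded over positively quadrant dependent copulas with $\rho<1$ and a nondecreasing regression function.
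\end{lemma}

\section{Other Specifications}\label{sec:other}

\citet{CW} also treat covariates, subpopulations, regressions with one ranked variable, and ties. In the last case, the population rank of $x$ is $\omega P(X\leq x)+(1-\omega)P(X<x)$ for a chosen $\omega\in[0,1]$. In these specifications, a perfect population fit no longer forces the asymptotic variance to vanish. Consequently, not even a quadratic bound is available. All regressions below include a constant.

\begin{theorem}\label{thm:other}
In each of the following cases, the EW estimator of the asymptotic variance of the slope converges in probability to zero, while the asymptotic variance $\sigma^2$ is positive.
\begin{enumerate}
\item[(i)] Subpopulations. Let $X\sim U[0,1]$ and $G\in\{1,2\}$ be independent, with $P(G=1)=p\in(0,1)$. Let $Y=pX$ if $G=1$ and $Y=p+(1-p)X$ if $G=2$. With ranks computed in the whole population, the slope in group $1$ is $p$, and $\sigma^2=6p(1-p)/5$.
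\item[(ii)] Covariates. Let $X$ and $Y$ be independent $U[0,1]$, and include the covariate $Y-rX$ with $r\neq0$. The rank-rank slope is $r$, and $\sigma^2=2r^2/5$.
\item[(iii)] One ranked variable. Let $Y=X\sim U[0,1]$, and rank only the outcome or only the regressor. The slope is $1$, and $\sigma^2=1/5$.
\item[(iv)] Ties. Let $X$ be Bernoulli with mean $p\in(0,1)$, let $Y=1-X$, and let $\omega\neq1/2$. With $q:=\omega p+(1-\omega)(1-p)$, the rank-rank slope is $1-1/q$, and $\sigma^2=(2\omega-1)^2p(1-p)/q^4$.
\end{enumerate}
\end{theorem}

Case (i) is the specification used to compare mobility across regions. There, the EW interval can have limiting coverage zero at any slope strictly between zero and one.

\appendix
\section{Proof of the Main Result}\label{app:main}

We first deduce Theorem~\ref{thm:main} from Theorems~\ref{thm:example}, \ref{thm:lower}, and \ref{thm:reverse}. We then prove the last two, using the lemmas at the end of this appendix. Theorem~\ref{thm:example} is a direct calculation, given in Appendix~\ref{app:more}.

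Replacing $V$ by $-V$ changes the signs of $\rho$ and $g(U,V)$ and leaves all variances unchanged. We therefore assume $\rho\geq0$. Write $\|\cdot\|$ for the $L^2(P)$ norm, and let
$$
\delta:=1-\rho,\qquad D:=V-U=e-\delta U,\qquad M:=\|Ue\|^2=\sigma^2_{EW}/9.
$$
Then $E[e]=E[\tilde e]=E[Ue]=E[V\tilde e]=0$, $\|e\|^2=\|\tilde e\|^2=(1-\rho^2)/3$, and $\|D\|^2=2\delta/3$. On $[-1,1]$, define
\begin{align*}
A(u)&:=2E[e\ind\{U>u\}],&B(v)&:=2E[\tilde e\ind\{V>v\}],\\
\kappa_X(u)&:=-2E[D\ind\{U>u\}],&\kappa_Y(v)&:=2E[D\ind\{V>v\}].
\end{align*}
Finally, let $T:=|U|$ and $S:=V\sgn(U)$. Both $T$ and $|S|$ are uniform on $[0,1]$. Hence $S$ has a density bounded by one, and
\begin{equation}\label{eq:fold}
M=E[T^2(S-\rho T)^2],\qquad E[T(S-\rho T)]=0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|V|\leq1$, we have $\sigma^2_{rev}\leq9\|\tilde e\|^2=3(1-\rho^2)$. By Theorems~\ref{thm:lower} and \ref{thm:reverse},
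$$
\frac{\sigma}{\sigma_{EW}}\leq\frac{\sigma_{rev}}{2\sigma_{EW}}+19\leq\frac{\sqrt{3(1-\rho^2)}}{2}\cdot\frac{\sqrt{30}}{1-\rho^2}+19=\sqrt{\frac{45}{2(1-\rho^2)}}+19.
$$
The bound $\sqrt{90/(1-r^2)}$ follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:classical}.

For the lower bound, note that $\eta\mapsto\rho(F_\eta)$ is a decreasing bijection from $(0,1]$ to $[0,1)$. By \eqref{eq:expansions}, under $F_\eta$,
$$
\frac{\sigma}{\sigma_{EW}}=\sqrt{\frac{15}{2\eta}}\,(1+O(\eta))=\sqrt{\frac{45}{2(1-\rho^2)}}+O(\sqrt\eta).
$$
This proves the claim for $r_0\leq|r|<1$ and some $r_0<1$. For $|r|<r_0$, the leading term is bounded and $\Lambda(r)\geq0$, so it suffices to enlarge $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Optimality of the constant follows from \eqref{eq:expansions}. The inequality is equivalent to
\begin{equation}\label{eq:goal}
M\geq\frac{\delta^2(1+\rho)^2}{270}=\frac{2\delta^2}{135}\Big(1-\frac\delta2\Big)^2.
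\end{equation}
For $\rho\leq1/2$, it follows from Lemma~\ref{lem:crude}, because then $(1+\rho)^2/270\leq1/120$. For $\delta=0$, it is trivial. Suppose now that $0<\delta\leq1/2$.

{\bf Step 1.} We reduce the claim to a pointwise bound. Let $Z:=S+2\delta/3$ and $R:=Z-T$, so that
$$
S-\rho T=R+\delta(T-2/3).
$$
Since $E[T(T-2/3)]=0$, \eqref{eq:fold} gives $E[TR]=0$. Define
$$
\phi(t):=\frac{t^2(1-t)(1+9t)}{36}=\frac{t^2}{36}+\frac{2t^3}9-\frac{t^4}4\quad\text{for }t\in[0,1],
$$
and $\phi(t):=0$ otherwise. On $(0,1)$, we have $t^2(t-2/3)=t/18-\phi'(t)$. Also, $E[T^2(T-2/3)^2]=2/135$. Expanding the square in \eqref{eq:fold} thus gives
$$
M=\frac{2\delta^2}{135}+E[T^2R^2-2\delta\phi'(T)R].
$$
Because $\phi\geq0$ and $Z$ has a density bounded by one, $E[\phi(Z)]\leq\int_0^1\phi(t)dt=E[\phi(T)]$. Therefore,
\begin{equation}\label{eq:dual}
M\geq\frac{2\delta^2}{135}+E[Q(T,Z)],
\end{equation}
where, for $t\in(0,1)$ and $z\in\mathbb R$,
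$$
Q(t,z):=t^2(z-t)^2+2\delta\{\phi(z)-\phi(t)-\phi'(t)(z-t)\}.
$$
Let $Q_0(t,z):=Q(t,z)-2\delta\phi(z)$, which is a convex quadratic in $z$, and let $t_0:=4\delta/9\leq2/9$.

{\bf Step 2.} We show that $Q(t,z)\geq0$ for all $z$ if $t_0\leq t<1$. For $z\in[0,1]$,
$$
\phi(z)-\phi(t)-\phi'(t)(z-t)=(z-t)^2\left\{\frac1{36}+\frac{2(z+2t)}9-\frac{z^2+2tz+3t^2}4\right\}.
$$
The expression in braces is concave in $z$. It equals $-t/18-3t^2/4$ at $z=1$ and is larger at $z=0$. Hence, using $\delta\leq1/2$,
$$
Q(t,z)\geq(z-t)^2\Big(t^2-\frac{\delta t}9-\frac{3\delta t^2}2\Big)\geq(z-t)^2\,t\,\Big(\frac t4-\frac\delta9\Big)\geq0.
$$
In particular, $Q_0(t,0)\geq0$ and $Q_0(t,1)\geq0$, while $Q_0(t,t)=-2\delta\phi(t)\leq0$. By convexity, $Q(t,z)=Q_0(t,z)\geq0$ for $z\notin[0,1]$ as well.

{\bf Step 3.} We bound the contribution of $0<t<t_0$. In this range, $0\leq\phi'(t)/t\leq(1+12t)/18$ and $\phi(t)\leq t^2/12$. Minimizing $Q_0$ over $z$ gives
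$$
Q(t,z)\geq-\delta^2\Big(\frac{\phi'(t)}t\Big)^2-2\delta\phi(t)\geq-\frac{\delta^2(1+12t)^2}{324}-\frac{\delta t^2}6.
$$
Integrating over $t\in(0,t_0)$ and using Step 2,
$$
-E[Q(T,Z)]\leq\delta^2t_0\frac{1+12t_0+48t_0^2}{324}+\frac{\delta t_0^3}{18}\leq\frac{\delta^2t_0}{50}+\frac{\delta t_0^3}{18}\leq\Big(\frac2{225}+\frac{16}{6561}\Big)\delta^3\leq\frac{\delta^3}{81}.
$$
By \eqref{eq:dual}, $M\geq(2\delta^2/135)(1-5\delta/6)$. Since $1-5\delta/6\geq(1-\delta/2)^2$ for $0\leq\delta\leq2/3$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
By Lemma~\ref{lem:decomp},
$$
\frac\sigma3=\Big\|\frac{Ue}2+\frac{V\tilde e}2+A(U)+B(V)\Big\|.
$$
The second claim follows from the triangle inequality and the first two bounds in Lemma~\ref{lem:hardy}.

For the first claim, we bound $B$ in terms of the forward regression. Since $\tilde e=\delta V-D$,
$$
B(v)=\delta(1-v^2)/2-\kappa_Y(v).
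$$
This is a difference of two nonnegative functions by Lemma~\ref{lem:decomp}. By Lemmas~\ref{lem:hardy} and \ref{lem:crude}, $\|\kappa_Y(V)\|\leq6(1+\sqrt2)\sqrt M\leq15\sqrt M$. Therefore,
$$
\|B(V)\|^2\leq\frac{2\delta^2}{15}+\|\kappa_Y(V)\|^2\leq16M+225M\leq16^2M.
$$
It follows that
$$
\frac13\Big|\sigma-\frac{\sigma_{rev}}2\Big|\leq\Big\|\frac{Ue}2+A(U)+B(V)\Big\|\leq\Big(\frac12+2+16\Big)\sqrt M\leq\frac{19}3\sigma_{EW}.\qedhere
$$
\end{proof}

The second identity in the next lemma is a form of the expansion around perfect dependence that \citet{CW} use to prove their Lemma 3.

\begin{lemma}\label{lem:decomp}
We have $E[g(U,V)]=\rho$, $\kappa_X\geq0$, $\kappa_Y\geq0$, and
\begin{align}
g(U,V)-\rho&=Ue/2+V\tilde e/2+A(U)+B(V),\label{eq:dec1}\\
1-g(U,V)&=D^2/2+\kappa_X(U)+\kappa_Y(V).\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
Since $2E[U\ind\{U>u\}]=(1-u^2)/2$, and likewise for $V$,
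\begin{align*}
2E[V\ind\{U>u\}]&=\rho(1-u^2)/2+A(u)=(1-u^2)/2-\kappa_X(u),\\
2E[U\ind\{V>v\}]&=\rho(1-v^2)/2+B(v)=(1-v^2)/2-\kappa_Y(v).
\end{align*}
Substituting into \eqref{eq:sigma} gives both identities. By Fubini's theorem, $E[A(U)]=E[e(1+U)]=0$ and $E[B(V)]=E[\tilde e(1+V)]=0$, so \eqref{eq:dec1} has mean zero. Among events with the same probability as $\{U>u\}$, the integral of $V$ is largest over $\{V>u\}$. Thus $E[V\ind\{U>u\}]\leq E[U\ind\{U>u\}]$, which is $\kappa_X(u)\geq0$. Exchanging $U$ and $V$ gives $\kappa_Y\geq0$.
\end{proof}

\begin{lemma}\label{lem:hardy}
We have $\|A(U)\|\leq2\|Ue\|$, $\|B(V)\|\leq2\|V\tilde e\|$, $\|\kappa_X(U)\|\leq2\|UD\|$, and $\|\kappa_Y(V)\|\leq(1+\sqrt2)\|UD\|$.
\end{lemma}

\begin{proof}
The first three bounds are cases of Hardy's inequality. Let $\zeta$ be bounded with mean zero, and let $H(u):=2E[\zeta\ind\{U>u\}]=\int_u^1E[\zeta|U=t]dt$. Since $H(\pm1)=0$, integration by parts gives
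$$
\|H(U)\|^2=-\int_{-1}^1uH(u)H'(u)du=2E[H(U)U\zeta]\leq2\|H(U)\|\|U\zeta\|.
$$
Apply this with $\zeta=e$, with $\zeta=-D$, and, after exchanging $U$ and $V$, with $\zeta=\tilde e$.

For the last bound, equality of the marginals gives $\kappa_Y(v)=2E[U(\ind\{U>v\}-\ind\{V>v\})]$. Extend $\kappa_Y$ by zero to $\mathbb R$, and let $\kappa^*(x)$ be the supremum of the averages of $|\kappa_Y|$ over intervals containing $x$. By Fubini's theorem,
$$
\|\kappa_Y(V)\|^2=\frac12\int_{-1}^1\kappa_Y(v)^2dv=E\Big[U\int_V^U\kappa_Y(v)dv\Big]\leq E[|UD|\kappa^*(U)]\leq\|UD\|\|\kappa^*(U)\|.
$$
The uncentered Hardy-Littlewood maximal operator has norm $1+\sqrt2$ on $L^2(\mathbb R)$ \citep{GM97}. Hence $\|\kappa^*(U)\|\leq(1+\sqrt2)\|\kappa_Y(V)\|$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:crude}
If $\rho\geq0$, then $\delta^2\leq120M$ and $\|UD\|\leq6\sqrt M$.
\end{lemma}

\begin{proof}
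A random variable with density at most $1/\ell$ lies farther than $x$ from its mean with probability at least $1-2x/\ell$, so its variance is at least $\ell^2/12$. Conditional on $T>t$, the standard deviation of $S$ is therefore at least $(1-t)/\sqrt{12}$, and that of $T$ equals this number. Thus, the conditional standard deviation of $S-\rho T$ is at least $\delta(1-t)/\sqrt{12}$. By \eqref{eq:fold},
$$
M=\int_0^12t\,E[(S-\rho T)^2\ind\{T>t\}]dt\geq\frac{\delta^2}6\int_0^1t(1-t)^3dt=\frac{\delta^2}{120}.
$$
Consequently, $\|UD\|\leq\|Ue\|+\delta\|U^2\|\leq(1+\sqrt{24})\sqrt M\leq6\sqrt M$.
\end{proof}

The last lemma is the classical bound mentioned in the introduction. We include its proof for completeness.

\begin{lemma}\label{lem:classical}
We have $\sigma^2\leq3(1-\rho^2)$.
\end{lemma}

\begin{proof}
For three independent copies of $(U,V)$, let $K:=\frac12\sum\sgn(U_i-U_j)\sgn(V_i-V_k)$, with the sum over all permutations $(i,j,k)$ of $(1,2,3)$. Checking the six relative orderings shows that $K=\pm1$ almost surely. Also, $E[K|U_i,V_i]=g(U_i,V_i)$ for each $i$. These three projections are independent, so $3\,Var(g(U,V))\leq Var(K)=1-\rho^2$.
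\end{proof}

\section{Additional Proofs}\label{app:more}

\subsection{Proofs for Section~\ref{sec:example}}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Under \eqref{eq:example},
$$
E[V|U=u]=\sgn(u)(|u|-\eta)_+,\qquad E[U|V=v]=\sgn(v)(|v|+\eta)\ind\{|v|<1-\eta\}.
$$
Hence $\rho=3\int_\eta^1t(t-\eta)dt=1-3\eta/2+\eta^3/2$, and
$$
g(u,v)=uv+\frac{(1-\eta)^2-(|u|-\eta)_+^2}2+\frac{\big(1-(|v|+\eta)^2\big)_+}2.
$$
On $\{|U|>\eta\}$, this gives $g(U,V)=\{1+(1-\eta)^2-(U-V)^2\}/2=1-\eta$. On $\{|U|\leq\eta\}$, it gives $g(U,V)=(1-\eta)^2/2+\xi U(1-|U|)$. The two conditional means differ by $(1-\eta)(1+\eta)/2$, so the law of total variance yields the formula for $\sigma^2$. The formula for $\sigma^2_{EW}$ follows by splitting $E[U^2e^2]$ over the same two events. Finally, $1-\rho=3\eta/2+O(\eta^3)$ and $\int_0^1t^2(3t/2-1)^2dt=1/30$ give \eqref{eq:expansions}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:shape}}

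The stochastically monotone case rests on the following inequality.

\begin{lemma}\label{lem:monotone}
Let $f\colon[-1,1]\to[-1,1]$ be nondecreasing, and let $d(u):=f(u)-u$. Then
$$
\int_{-1}^1d(u)^4du\leq16\int_{-1}^1u^2d(u)^2du.
$$
\end{lemma}

\begin{proof}
By almost everywhere approximation and bounded convergence, we may assume that $f$ is continuously differentiable with $f(\pm1)=\pm1$. Then $d(\pm1)=0$ and $d'\geq-1$. The function $\Gamma(u,y):=y_+^3(4u+y)_+^2/3$ is continuously differentiable. Its partial derivatives satisfy $\Gamma_y\geq0$ and
$$
\Gamma_y-\Gamma_u=y_+^2(4u+y)_+(4u-y)\leq y_+^2(16u^2-y^2).
$$
Indeed, the two sides agree unless $4u<-y<0$, in which case the left side is zero and the right side is positive. Evaluating along $y=d(u)$,
$$
0=\int_{-1}^1(\Gamma_u+\Gamma_yd')du\geq\int_{-1}^1(\Gamma_u-\Gamma_y)du\geq\int_{-1}^1d_+^2(d^2-16u^2)du.
$$
The same argument for $u\mapsto-f(-u)$ gives the corresponding inequality for the negative part of $d$. Adding the two proves the claim.
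\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Under exchangeability, $\sigma_{rev}=\sigma_{EW}$, so (i) follows from Theorem~\ref{thm:reverse}. If the regression is also linear, then $A=B=0$, and \eqref{eq:dec1} gives $\sigma\leq(\sigma_{EW}+\sigma_{rev})/2=\sigma_{EW}$. This proves (iv).

For (ii), the case $\rho=1$ is trivial. If $\rho^2\leq5/6$, Theorem~\ref{thm:main} gives $\sigma/\sigma_{EW}\leq\sqrt{540}<24$. Suppose that $5/6<\rho^2<1$, and let $x:=\|Ue\|/\|e\|$. By Lemma~\ref{lem:classical}, $\sigma\leq3\|e\|$, so $\sigma/\sigma_{EW}\leq1/x$. Take expectations in the identity
$$
V^4-\rho^4U^4-4\rho^3U^3e=e^2(V^2+2\rho UV+3\rho^2U^2).
$$
Linearity gives $E[U^3e]=0$. By $|V|\leq1$ and the Cauchy-Schwarz inequality,
$$
(1-\rho^4)/5\leq\|e\|^2(1+2x+3x^2).
$$
Dividing by $\|e\|^2=(1-\rho^2)/3$ yields $2x+3x^2\geq3(1+\rho^2)/5-1>1/10$. Hence $x>1/24$.

For (iii), we may assume that $V$ is stochastically increasing in $U$, which implies $\rho\geq0$. Let $f(u,\tau)$ be the conditional $\tau$-quantile of $V$ given $U=u$. It is nondecreasing in $u$. Applying Lemma~\ref{lem:monotone} to $f(\cdot,\tau)$ and integrating over $\tau\in(0,1)$ gives $\|D^2\|\leq4\|UD\|$. By \eqref{eq:dec2} and Lemmas~\ref{lem:hardy} and \ref{lem:crude},
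$$
\sigma/3\leq\|1-g(U,V)\|\leq(5+\sqrt2)\|UD\|\leq6(5+\sqrt2)\sqrt M\leq39\sqrt M.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
Lemma~\ref{lem:decomp} and $e=D+\delta U$ imply
\begin{equation}\label{eq:simple}
\sigma^2/9\geq E[D^4]/4-\delta^2,\qquad\sigma_{EW}/3\leq\|UD\|+\delta.
\end{equation}

(i) Let $V=U$ if $U<-1/3$. If $U\geq-1/3$, let $V=-1/3+(1-\eta)(U+1/3)$ with probability $1-\eta$, and otherwise draw $V$ uniformly from $[1-4\eta/3,1]$. Then $V$ is uniform on $[-1,1]$ and stochastically increasing in $U$. As $\eta\to0$, we have $\delta=O(\eta)$ and
$$
E[D^4]=\frac\eta2\int_{-1/3}^1(1-u)^4du+O(\eta^2),\qquad E[U^2D^2]=\frac\eta2\int_{-1/3}^1u^2(1-u)^2du+O(\eta^2).
$$
The integrals equal $(4/3)^5/5$ and $(4/3)^5/80$. By \eqref{eq:simple}, $\liminf_{\eta\to0}\sigma/\sigma_{EW}\geq2$.

(ii) With probability $1/2$, let $(2U,2V)\sim F_\eta$. Otherwise, let $U=V$ be uniform on $\{1/2<|u|\leq1\}$. The marginals are uniform, and the regression function is nondecreasing. On the event $\{|U|\leq\eta/2\}$, which has probability $\eta/2$, we have $|D|\geq1/2-\eta$. Off this event, $|D|\leq\eta/2$. Thus $E[D^4]$ is of order $\eta$, while $\delta=O(\eta)$ and $\|UD\|=O(\eta)$. By \eqref{eq:simple}, $\sigma/\sigma_{EW}\to\infty$ as $\eta\to0$.

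The joint cdf of $(U,V)$ equals that of $(U,U)$ outside $(-1/2,1/2)^2$ and converges to it uniformly as $\eta\to0$. On that square, the cdf of $(U,U)$ exceeds the product of the marginals by at least $1/16$. Hence $(U,V)$ is positively quadrant dependent for small $\eta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:other}}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
In cases (i)--(iii), the population residual is zero, and the regressors are bounded with a nonsingular second moment matrix. By the Glivenko-Cantelli theorem, the OLS coefficients are consistent and the largest sample residual is $o_P(1)$. The EW estimator is therefore $o_P(1)$.

To compute $\sigma^2$, we use Theorem 1, Appendix B, and the proof of Theorem 4 in \citet{CW}. When the marginals are continuous and the population residual is zero, these results give $\sigma^2=E[\psi(X,Y)^2]$ with
$$
\psi(x,y)=E[\varepsilon_{x,y}\,\nu]/E[\nu^2].
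$$
Here, $\nu$ is the residual from projecting the regressor of interest on the other regressors. The variable $\varepsilon_{x,y}$ is obtained from the expression for the population residual by replacing the rank of $X$ with $\ind\{x\leq X\}$ and the rank of $Y$ with $\ind\{y\leq Y\}$, wherever these ranks occur. In case (i), both expectations in $\psi$ include the factor $\ind\{G=1\}$.

Let $m(x):=x(1-x)$. For $X\sim U[0,1]$, we have $E[\ind\{x\leq X\}(X-1/2)]=m(x)/2$, $E[m(X)]=1/6$, and $E[m(X)^2]=1/30$.

In case (i), $\nu=X-1/2$ and $\psi(X,Y)=6(\ind\{G=1\}-p)m(X)$.

In case (ii), $\nu=\{X-1/2+r(Y-1/2)\}/(1+r^2)$ and $\psi(X,Y)=6r\{m(Y)-m(X)\}$.

In case (iii), $\nu=X-1/2$ and $\psi(X,Y)=\pm\{6m(X)-1\}$, with the plus sign when the outcome is ranked. Taking second moments gives the stated variances in these three cases.

In case (iv), the fit is exact as soon as both values of $X$ occur in the sample, so the EW estimator is zero. Let $\hat p$ be the sample mean of $X$, and let $\hat q:=\omega\hat p+(1-\omega)(1-\hat p)$. The two sample ranks of $X$ differ by $\hat q$, and those of $Y$ differ by $1-\hat q$. Hence $\hat\rho=1-1/\hat q$, and the delta method gives the stated variance.
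\end{proof}

\end{document}
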